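# Low-Communication Combinatorial Auctions Need Attentive Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction in combinatorial auctions is usually measured in rounds. With $m$ items, subadditive bidders and polynomial communication, $O(\log m)$ rounds give a polylogarithmic approximation to the optimal welfare (Dobzinski, Nisan and Oren), and almost that many are necessary (Assadi). These results let every bidder read everything that is said. We ask how much she has to read. In our model the bidders talk privately to a referee, with polynomial communication and any number of rounds, but each bidder *receives* at most $s\le m$ bits.

We determine the best ratio of randomized protocols up to polylogarithmic factors, in the worst case over the number of bidders. It is $\min\{m^{1/4},(m/(s+1))^{1/3}\}$ for finding an allocation and $(m/(s+1))^{1/3}$ for estimating the optimal welfare. In particular, the first $m^{1/4}$ bits of feedback are essentially useless for allocation. For any constant ratio, there are XOS markets in which a constant fraction of the bidders must each receive $\Omega(m)$ bits, although no bidder has use for more than $O(\log^2 m)$ items.

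## 1 Introduction

A combinatorial auction divides a set $M$ of $m$ items among $n$ bidders with private valuations $v_i:2^M\to\mathbb R_+$. The objective is to choose disjoint bundles $A_1,\dots,A_n$ with large *social welfare* $\sum_i v_i(A_i)$. A valuation may take exponentially many bits to describe, so one looks for protocols that communicate only $\mathrm{poly}(m,n)$ bits.

Dobzinski, Nisan and Oren [9] asked whether such protocols must be interactive. For subadditive bidders, they gave a simultaneous protocol with ratio $\tilde O(m^{1/3})$ and ruled out ratio $m^{1/4-\varepsilon}$. They also showed that $O(\log m)$ rounds suffice for a polylogarithmic ratio. Assadi [3] proved that $\Omega(\log m/\log\log m)$ rounds are necessary for this, and that simultaneous protocols cannot estimate the optimal welfare within $m^{1/3-\varepsilon}$.

Counted in rounds, then, the interaction required is modest. But one round lets a bidder read an entire blackboard, and the hard instances of [3] suggest that much less might do. There, a bidder owns many indistinguishable sub-instances, and at each level she lacks only the *index* of the one that matters. Hence our question:

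*How many bits must a bidder hear from the rest of the market for the outcome to be efficient?*

We call this quantity the *attention* of a protocol. One plausible answer is the description length of the bundle she wins. This suffices for submodular bidders. In the greedy $2$-approximation of [13], a bidder reports her marginal values and updates them whenever she is told that she has won an item. All bidders together hear only $O(m\log m)$ bits. The other plausible answer is about $m$ bits per bidder, the length of a complete price list.

### 1.1 Our Results and Techniques

For subadditive bidders the second answer is the right one. We also determine what every smaller amount of attention achieves.

> **Main Result.** Consider randomized protocols for subadditive bidders with polynomial communication, any number of rounds, and attention $0\le s\le m$. In the worst case over the number of bidders, the best approximation ratio is
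> $$\tilde\Theta\Big(\min\Big\{m^{1/4},\big(\tfrac{m}{s+1}\big)^{1/3}\Big\}\Big)\ \text{ for allocation},\qquad \tilde\Theta\Big(\big(\tfrac{m}{s+1}\big)^{1/3}\Big)\ \text{ for estimation}.$$
> The lower bounds hold for XOS bidders, and the upper bounds use $O(\log m)$ rounds.

The allocation ratio has a threshold at $s=m^{1/4}$. Below it, feedback gains only polylogarithmic factors over sealed bids. Above it, allocation and estimation have the same ratio up to such factors.

The lower bound also applies to many bidders at once. For any constant ratio, we construct markets of $\Theta(m/\log^2m)$ bidders, with clauses of size $O(\log^2m)$, in which an expected constant fraction of the bidders must hear $\Omega(m)$ bits. The total feedback is thus $\Omega(m^2/\log^2m)$ for XOS bidders, against $O(m\log m)$ for submodular ones.

Our protocols open as in [9], with each bidder reporting a maximal collection of disjoint valuable bundles. Ignoring logarithms, this either gives ratio $\alpha$ or leaves the referee with a *shortlist* of $m/\alpha^2$ items for each bidder. It then suffices to show her a random $1/\alpha$ fraction of her shortlist.

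For lower bounds, the obvious approach is to let each bidder answer all possible feedback in advance and then invoke a simultaneous lower bound. For estimation, this approach can be applied to the one-round distribution of [3], which is essentially the case $d=1$ of ours. However, it cannot prove a bound larger than the logarithm of the description length of a valuation. Our bound for allocation is polynomial in $m$ even when that logarithm is $O(\log^2m)$.

We follow [9, 3] in hiding one special bundle among $2^\ell$ fooling bundles that consist mostly of shared items. In our instances the special bundle is a random $1/d$ fraction of a set that $d$ bidders compete for. The referee may know this set, but not the relevant part of it. We show that it must send $\Omega(d\ell)$ bits, as if only one bit in $d$ concerned the special bundle.

Averaging the information would leave a success probability proportional to $s/(d\ell)$. That is too weak, because an $\alpha$-approximation needs to succeed with only a $1/\alpha$ fraction of the bidders. We instead use a hypercontractive inequality to show that the advantage is *negligible* until $s$ reaches $\Omega(d\ell)$. The argument works with rectangles, so the number of rounds plays no role.

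### 1.2 Other Related Work

With unrestricted interaction, subadditive welfare has a $2$-approximation with polynomial communication [12]. Limited interaction has also been studied for matchings [2] and matroid rank valuations [10]. Braverman, Mao and Weinberg [6] showed that simultaneous allocation can be easier than simultaneous estimation. Blumrosen, Nisan and Segal [5] restrict what bidders *send*. Nisan and Segal [15] show that efficient protocols must reveal supporting prices, but their bounds do not separate the two directions of communication.

The closest measure we know is the coordination complexity of Cummings et al. [8]. There, a coordinator who knows the whole input broadcasts a message, and the agents then choose their own outcomes. Our referee chooses the outcome itself, and sends feedback only to elicit information.

Bounding the two directions separately by means of rectangles goes back to Miltersen et al. [14]. Hypercontractivity is an established tool for near-neighbor and set-containment lower bounds [17, 1]. Our Lemma 2.1 is a functional form of the Nisan–Zuckerman principle [16] that sampling coordinates approximately preserves the entropy rate.

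## 2 Preliminaries

**Notation.** We write $[a]=\{1,\dots,a\}$ and $\log=\log_2$. A tilde hides factors polylogarithmic in $m$, and $m$ is assumed sufficiently large. For a function on a finite set, $\|f\|_r=(\mathbb E|f|^r)^{1/r}$ under the uniform distribution.

**Concentration bounds.** We use two standard inequalities [11].

- If $Y$ is binomial and $t\ge6\,\mathbb EY$, then $\Pr[Y>t]\le2^{-t}$.
- If $Y$ is a function of $N$ independent variables, each of which can change it by at most $1$, then $\Pr[Y<\mathbb EY-t]\le e^{-2t^2/N}$.

**Keys and words.** Fix positive integers $a,d,k$. A *key* is a matrix $z\in[a]^{k\times d}$. A *word* is an element of $\mathcal W=([d]\times[a])^k$, so it names a column and a symbol for each row. For $y\in[d]^k$, let $w(z,y)=((y_u,z_{u,y_u}))_{u\in[k]}$ be the word obtained by reading $z$ at the columns $y$. For $f:\mathcal W\to\mathbb R_+$, define
$$Kf(z)=\mathbb E_{y\in[d]^k}\,f(w(z,y)).$$

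**Lemma 2.1.** *If $r\ge\max\{4,\log(ad)\}$ and $q=dr/4$, then $\|Kf\|_q\le\|f\|_r$.*

*Proof.* If $q\le r$, this follows from Jensen's inequality, since $w(z,y)$ is uniform when $z$ and $y$ are. Assume $q>r$.

First let $k=1$, and normalize $\|f\|_r=1$. Then $f^r\le ad\le2^r$, so $f$ takes values in $[0,2]$. For $t\in[0,2]$, the inequality $e^x\le1+x+x^2$ at $x=(t-1)/2$ gives $e^{(t-1)/2}\le\frac34+\frac14t^2$. Raising to the power $r/2$ and using convexity,
$$e^{r(t-1)/4}\le\tfrac34+\tfrac14t^r.$$
By $x\le e^{x-1}$, the independence of $z_1,\dots,z_d$, and the AM–GM inequality,
$$\mathbb E(Kf)^q\le\prod_{y=1}^d\mathbb E\,e^{r(f(y,z_y)-1)/4}\le\prod_{y=1}^d\Big(\tfrac34+\tfrac14\mathbb Ef(y,z_y)^r\Big)\le\Big(\tfrac34+\tfrac14\|f\|_r^r\Big)^d=1.$$

For $k>1$, let $K'$ be the operator on the first $k-1$ rows. Then $K'f$ is a function of those rows $z'$ of the key and of the last coordinate $w''$ of the word. We have
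$$\|Kf\|_q\le\big\|\,\|K'f\|_{r;w''}\big\|_{q;z'}\le\big\|\,\|K'f\|_{q;z'}\big\|_{r;w''}\le\|f\|_r.$$
The three steps use the case $k=1$, Minkowski's inequality (as $q>r$), and induction. ∎

### 2.1 Combinatorial Auctions

Valuations are monotone, with $v(\emptyset)=0$, and their values have polynomial bit length. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions, called *clauses*. XOS valuations are subadditive. We write $\mathsf{sw}$ for the optimal welfare.

### 2.2 Communication Model

Each bidder has a private channel to a referee, who has no input. In the first round every bidder sends a message. In each later round the referee sends messages to some of the bidders, and these bidders reply. Messages are self-delimiting. A bidder observes only her valuation, her own channel, and public and private coins. At the end the referee produces the output, which, as in [3], is not charged as communication.

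The *communication cost* is the worst-case total number of bits sent. The *attention* is the worst-case number of bits received by one bidder. Attention $0$ gives the simultaneous model. With unrestricted attention, the referee can simulate a blackboard.

A protocol *allocates with ratio $\alpha$* if, on every instance, its allocation has expected welfare at least $\mathsf{sw}/\alpha$. It *estimates with ratio $\alpha$* if, on every instance, it outputs a number in $[\mathsf{sw}/\alpha,\mathsf{sw}]$ with probability at least $2/3$.

### 2.3 Tools from Information Theory

**Fact 2.2.** *Let $X$ be uniform on a subset of $\mathcal W^p$ of density $\beta$, and let $J\in[p]$ be independent and uniform. Then $X_J$ is within total variation distance $\sqrt{\ln(1/\beta)/(2p)}$ of uniform.*

Indeed, the KL divergence of $X$ from uniform is $\ln(1/\beta)$. By subadditivity and concavity of entropy, that of $X_J$ is at most $\ln(1/\beta)/p$. Pinsker's inequality gives the claim (see [7]).

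## 3 Warm Up: Protocols with Limited Attention

We begin with the upper bounds, which show where the quantity $m/\alpha^3$ comes from.

**Theorem 1.** *For subadditive bidders, the following randomized protocols exist with polynomial communication.*

1. *For each $0\le s\le m$, a protocol with attention at most $s$ and $O(\log m)$ rounds that allocates and estimates with ratio $O\big((m/(s+1))^{1/3}\log^4m\big)$.*
2. *A simultaneous protocol that allocates with ratio $O(m^{1/4}\log^2m)$.*

Part 2 supplies the flat portion of the tradeoff. The possibility of such a protocol was raised in [3, Section 3].

### 3.1 Shortlists from the First Round

Call $T$ *$\lambda$-good* for bidder $i$ if $v_i(S)\ge\lambda|S|$ for all $S\subseteq T$. Subsets of good sets are good. We ignore bidders with $v_i(M)=0$. Let $V_i$ be $v_i(M)$ rounded down to a power of two, and let $V=\max_iV_i$.

A *scale* is a pair $(\lambda,k)$ of powers of two with $V/(4m)<\lambda\le V$ and $1\le k\le m$. There are $Q=O(\log^2m)$ scales. Let $n_{\lambda,k}$ be the largest number of bidders who can be given disjoint $\lambda$-good sets of size $k$. The next lemma is the standard uniform-price argument (cf. [4]).

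**Lemma 3.1.** $\sum_{(\lambda,k)}\lambda k\,n_{\lambda,k}\ge\mathsf{sw}/4$.

*Proof.* Let $(A_i)$ be optimal. Let $u_i(\lambda)=\max_{T\subseteq A_i}(v_i(T)-\lambda|T|)$, attained at $T_{i,\lambda}$. For $S\subseteq T_{i,\lambda}$, subadditivity and optimality give
$$v_i(S)\ge v_i(T_{i,\lambda})-v_i(T_{i,\lambda}\setminus S)\ge\lambda|S|,$$
so $T_{i,\lambda}$ is $\lambda$-good. Also $u_i(\lambda)-u_i(2\lambda)\le\lambda|T_{i,\lambda}|$ and $u_i(2V)=0$. The smallest price $\lambda_0$ of a scale is at most $V/(2m)$. Telescoping gives
$$\sum_i\sum_\lambda\lambda|T_{i,\lambda}|\ge\sum_iu_i(\lambda_0)\ge\mathsf{sw}-\lambda_0m\ge\mathsf{sw}/2.$$
Rounding the nonzero sizes down to powers of two loses at most another factor of two. ∎

Let $a\ge8$ be a power of two, to be chosen later. Each scale is handled by a separate *run*, with its own tentative allocation. Fix a scale and put $\ell=\max\{1,k/a\}$. Initially all items are unsold, and each bidder is unserved and has the list $L_i=M$.

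> **Procedure $\mathrm{Screen}(t)$.**
> 1. Each unserved bidder reports a maximal collection of disjoint $\lambda$-good $t$-subsets of $L_i$.
> 2. The referee scans these bidders. If one of a bidder's reported sets has at least $\ell$ unsold items, it sells her exactly $\ell$ of them, and she becomes *served*.
> 3. For each bidder still unserved, the referee replaces $L_i$ by the unsold items of her reported sets.

The first round executes $\mathrm{Screen}(1)$ if $k\le a$, and $\mathrm{Screen}(k/4)$ otherwise. It needs no feedback: bidder $i$ sends $V_i$, together with her reports for all $k$ and all powers of two $\lambda\in(V_i/(4m),V_i]$. At larger prices she has no nonempty good set.

For the analysis, put $n^*=n_{\lambda,k}$ and $h=n^*k\le m$. Fix $n^*$ *winners* with disjoint good $k$-sets $O_i$. A winner is *alive* if she is unserved and fewer than $\ell$ items of $O_i$ are sold.

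If $x$ bidders are served, then $x\ell$ items are sold, so at most $2x$ winners are not alive. The referee also knows that the tentative allocation has welfare at least $\lambda\ell x$. Call the run *successful* if $x\ge n^*/4$. In that case $\lambda\ell x\ge\lambda h/(4a)$. A run is successful whenever at most $n^*/2$ winners are alive.

**Claim 3.2.** *Suppose the run is not successful after the first round. Then $k>a$, every unserved bidder has $|L_i|\le2h/a^2$, and every alive winner has $|O_i\cap L_i|\ge k/2$.*

*Proof.* If $k\le a$, then $\ell=1$ and all items of an unserved winner's $O_i$ are sold. No winner is alive, so the run is successful. Hence $k>a$ and $\ell=k/a\le k/8$.

Each set reported by an unserved bidder has fewer than $\ell$ unsold items, and hence more than $k/8$ sold ones. She therefore reported at most $8x\ell/k\le2n^*/a$ sets. This gives $|L_i|\le2n^*\ell/a=2h/a^2$.

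By maximality, fewer than $k/4$ items of $O_i$ lie outside a winner's reported sets. If she is alive, fewer than $k/8$ items of $O_i$ are sold. The remaining ones lie in $L_i$. ∎

### 3.2 The Protocols

*Proof of Theorem 1, part 1.* All runs proceed in parallel. The referee outputs the largest value of $\lambda\ell x$ and the corresponding allocation. This value never exceeds $\mathsf{sw}$. By Lemma 3.1, some scale has $\lambda h\ge\mathsf{sw}/(4Q)$. So the ratio is $O(aQ)$ for both tasks, provided that each run is successful with probability at least $2/3$. Let $C$ be a large constant.

If $s<C\log^4m$, take the smallest $a$ with $a^3\ge4m$ and stop after one round. An unsuccessful run would have an alive winner. Claim 3.2 would then give $a/2<k/2\le2m/a^2\le a/2$, which is impossible.

Otherwise, take the smallest $a\ge C(m\log^4m/s)^{1/3}$. Put $R=\lfloor\log m\rfloor+1$, and note that $a\ge12R$. The referee continues a run only if $k>a$ and all unserved bidders have $|L_i|\le2m/a^2$. By Claim 3.2, every other run is already successful.

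> **Continuation of a run.**
> 1. Replace each unserved bidder's list $L_i$ by a uniformly random subset of size $\lceil12R|L_i|/a\rceil$.
> 2. Repeat $R$ times: send each unserved bidder her list, if it is nonempty, and execute $\mathrm{Screen}(2\ell)$.

Each repetition at least halves every unserved bidder's list, so these lists end up empty. An item name, a scale identifier and a delimiter each take $O(\log m)$ bits. Over all runs, a bidder therefore receives $O\big(Q(1+Rm/a^3)\log m\big)$ bits. This is at most $s$ when $C$ is large.

Consider a run that was unsuccessful after the first round, and a winner who was alive at that time. The number of items of $O_i$ in her sample is hypergeometric. Its mean is $\mu\ge6R\ell\ge24$ and its variance is at most $\mu$. Call her *unlucky* if this number is at most $3R\ell$. By Chebyshev's inequality, this has probability at most $4/\mu\le1/6$. By Markov's inequality, with probability at least $2/3$ there are at most $n^*/2$ unlucky winners.

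Every winner who is alive at the end is unlucky. Indeed, all sampled items of $O_i$ have left her list. Fewer than $\ell$ of them were sold. By maximality, fewer than $2\ell$ per repetition were dropped for lying outside her reported sets. Thus the run is successful with probability at least $2/3$. In both cases $aQ$ is within the stated bound. ∎

*Proof of Theorem 1, part 2.* Take the smallest $a\ge m^{1/4}$. After the first round, the referee picks a uniformly random scale. It computes a maximal matching between the unserved bidders and the items on their lists. It then outputs one of three allocations, uniformly at random:

- the tentative allocation;
- the matching;
- the allocation that gives each item listed by a matched bidder to a uniformly random matched bidder who lists it.

By Lemma 3.1, it suffices to show that one of the three has expected welfare $\Omega(\lambda h/a)$. This is clear if the run is successful or the matching has size at least $h/a$.

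Otherwise more than $n^*/2$ winners are alive, and their sets $O_i\cap L_i$ contain at least $h/4$ items. Let $G$ consist of the unmatched items among these, so $|G|\ge h/8$. By maximality of the matching, the winner who owns an item of $G$ is matched.

Let $\deg(j)$ count the matched bidders who list item $j$. Claim 3.2 gives $\sum_j\deg(j)\le2h^2/a^3$. By Cauchy–Schwarz, the expected number of items of $G$ that the third allocation gives to their owners is
$$\sum_{j\in G}\frac1{\deg(j)}\ge\frac{(h/8)^2}{2h^2/a^3}=\frac{a^3}{128}\ge\frac{h}{128a}.$$
Since each $O_i$ is $\lambda$-good, the expected welfare is at least $\lambda h/(128a)$. ∎

## 4 Main Result: A Lower Bound for Any Number of Rounds

**Theorem 2.** *Let $\ell\ge32\log^2m$ be an integer, and let $1\le\alpha\le\frac1{50}(m/\ell)^{1/3}$. There are $n=\Theta(m/(\alpha\ell))$ and $s_0=\Omega(m/\alpha^3)$ with the following property. Let $\pi$ be a randomized protocol, with communication cost at most $2^{\ell/2}$, for $n$ XOS bidders whose clauses are $0/1$-valued and have size $O(\alpha\ell)$.*

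1. *If $\pi$ estimates with ratio $\alpha$, then its attention exceeds $s_0$.*
2. *If $\pi$ allocates with ratio $\alpha$, and $\alpha\le\frac1{50}(m/\ell)^{1/4}$, then on some instance the expected number of bidders who receive more than $s_0$ bits is at least $n/(4\alpha)$.*

With $\ell=\lceil32\log^2m\rceil$, the communication bound exceeds every polynomial. Theorems 1 and 2 therefore give the Main Result. Larger values of $\ell$ give the same attention bound against much longer messages.

### 4.1 A Hard Input Distribution

Set
$$a=\lceil36\alpha\rceil,\qquad d=\Big\lfloor\frac{m}{2a^3\ell}\Big\rfloor,\qquad k=a\ell,\qquad n=da^2,\qquad p=2^\ell,\qquad s_0=\Big\lfloor\frac{d\ell}{32}\Big\rfloor-1.$$
Since $a\le37\alpha$, we have $d\ge1$, and $d\ge a$ under the hypothesis of part 2. It follows that $m/4\le nk\le m/2$ and $s_0=\Omega(m/\alpha^3)$. A vector $\theta\in\{0,1\}^n$ specifies which bidders receive a special bundle.

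> **Distribution $\mathcal D_\theta$.**
> 1. Split the bidders into $a^2$ fixed groups of size $d$. Fix a $k\times d$ array of disjoint *cells*, each containing $a^2+a-1$ items. This uses at most $2nk\le m$ items. The rest are worthless.
> 2. Independently in each cell, assign a distinct *private* item to each group, uniformly at random. The other $a-1$ items of the cell are *shared*. Let $\sigma$ denote all these choices.
> 3. The *window* of group $g$ in a cell consists of its private item and the shared items, listed in increasing order. Let the key $z^g\in[a]^{k\times d}$ record the position of the private item in each window. For group $g$, a word $((y_u,b_u))_{u\in[k]}$ denotes the bundle that takes, for each $u$, the $b_u$-th item of the window in cell $(u,y_u)$.
> 4. Independently for each bidder $i$, in group $g$ say, draw $X_i\in\mathcal W^p$, $Y_i\in[d]^k$ and $J_i\in[p]$ uniformly and independently. Let $W_i=w(z^g,Y_i)$, and let $T_i$ be its bundle.
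> 5. Let $X_i'=X_i$ if $\theta_i=0$. If $\theta_i=1$, obtain $X_i'$ from $X_i$ by replacing entry $J_i$ with $W_i$. Set $v_i(S)=\max_T|S\cap T|$, where $T$ ranges over the bundles of $X_i'$.

Let $U_g$ be the set of $dk$ private items of group $g$, and let $H$ be the set of shared items. Then $|H|\le dka=n\ell$. The *special bundle* $T_i$ takes one uniformly random item of $U_g$ from each row. It is defined even when $\theta_i=0$, but then it has no effect on any valuation.

**Observation 4.1.** *The private items of the groups other than $g$ determine the windows of $g$. Conditioned on the assignment of those items, $z^g$ is uniform and determines $\sigma$.*

**Lemma 4.2.**

1. *Under $\mathcal D_{\mathbf 1}$, we have $\mathbb E\,\mathsf{sw}\ge nk/2$ and $\Pr[\mathsf{sw}\ge nk/2]=1-o(1)$.*
2. *Under any $\mathcal D_\theta$, with probability at least $1-m^{-4}$, every allocation satisfies*
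$$\sum_iv_i(A_i)\le7n\ell+\sum_i\theta_i|A_i\cap T_i|.$$

*Proof.* Under $\mathcal D_{\mathbf 1}$ we have $\mathsf{sw}\ge|\bigcup_iT_i|$. Each of the $nk$ private items lies in this union with probability $1-(1-1/d)^d\ge0.63$. The size of the union depends on $nk$ independent column choices, each of which can change it by at most $1$. The bounded-differences inequality gives part 1.

The number of private items in the bundle of a uniform word is binomial with mean $k/a=\ell$. Except with probability $np2^{-6\ell}\le m^{-4}$, it is at most $6\ell$ for every entry of every $X_i$. In that event,
$$v_i(A_i)\le|A_i\cap H|+6\ell+\theta_i|A_i\cap T_i|.$$
Summing over $i$ gives part 2. ∎

### 4.2 The Lower Bound for Distribution $\mathcal D_\theta$

We show that a bidder who hears at most $s_0$ bits behaves almost as if she had no special bundle. This remains true for an observer who knows both $\sigma$ and that bundle.

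The proof has two halves. The bidder says too little to reveal much about a random entry of her list of words, so a transcript can discredit only a tiny fraction of all words. The referee also says too little about the key for the special word to be concentrated in that tiny fraction.

**Lemma 4.3.** *Let $\theta^0,\theta^1$ differ only in coordinate $i$, with $\theta^0_i=0$ and $\theta^1_i=1$. Consider a deterministic protocol with communication cost at most $2^{\ell/2}$, in which bidder $i$ never receives more than $s_0$ bits. The distributions of $(\sigma,T_i,\text{output})$ under $\mathcal D_{\theta^0}$ and $\mathcal D_{\theta^1}$ are within total variation distance $\varepsilon:=2m^{-4}$.*

*Proof.* Let $g$ be the group of $i$. Condition on the private items of the other groups, and on $(X_{i'},Y_{i'},J_{i'})$ for all $i'\ne i$. These have the same distribution in both cases, so it suffices to prove the bound under each conditioning.

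By Observation 4.1, $z=z^g$ is now uniform. It determines $\sigma$ and the valuations of all other bidders. The valuation of $i$ is determined by $X_i'$ alone. The channel of $i$ thus carries a deterministic two-party protocol. One party holds $z$ and simulates the referee and the other bidders, and the other party holds $X_i'$.

Let $\tau$ be the transcript of this channel, and write $W=W_i$. The triple $(z,W,\tau)$ determines $(\sigma,T_i,\text{output})$. Let $P_0$ and $P_1$ be its distributions in the two cases.

The inputs that produce a possible transcript $\tau$ form a nonempty rectangle $\mathcal A_\tau\times\mathcal B_\tau\subseteq[a]^{k\times d}\times\mathcal W^p$. Let $\beta_\tau$ be the density of $\mathcal B_\tau$. For a fixed input of bidder $i$, the transcript is determined by the bits she receives. Each input therefore lies in at most $2^{s_0+1}$ of the sets $\mathcal B_\tau$, and so
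$$\sum_\tau\beta_\tau\le2^{s_0+1}\le2^{d\ell/32}.\tag{1}$$

For independent uniform $X\in\mathcal W^p$ and $J\in[p]$, define
$$\psi_\tau(w)=|\mathcal W|\cdot\Pr[X_J=w\mid X\in\mathcal B_\tau],\qquad f_\tau(w)=\max\{0,1-\psi_\tau(w)\}.$$

**Claim 4.4.** *The total variation distance between $P_0$ and $P_1$ equals $\mathbb E_{P_0}[Kf_\tau(z)]$.*

*Proof.* The pair $(z,W)$ has the same distribution in both cases. If $z\notin\mathcal A_\tau$, then $\tau$ occurs in neither. If $z\in\mathcal A_\tau$, then $P_0(\tau\mid z,w)=\beta_\tau$, while Bayes' rule gives
$$P_1(\tau\mid z,w)=\frac1p\sum_{j=1}^p\Pr[X\in\mathcal B_\tau\mid X_j=w]=\beta_\tau\psi_\tau(w).$$
Hence $P_1(z,w,\tau)=\psi_\tau(w)P_0(z,w,\tau)$, and the distance is $\mathbb E_{P_0}f_\tau(W)$. Under $P_0$, the columns $Y_i$ are independent of $(z,\tau)$. Averaging over them turns $f_\tau(W)$ into $Kf_\tau(z)$. ∎

Call $\tau$ *large* if $\beta_\tau\ge e^{-2\sqrt p}$. Transcripts have at most $\sqrt p$ bits, so those that are not large have total $P_0$-probability at most
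$$2^{\sqrt p+1}e^{-2\sqrt p}\le m^{-4}.\tag{2}$$

**Claim 4.5.** $\mathbb E_{P_0}\big[\mathbf 1[\tau\text{ is large}]\cdot Kf_\tau(z)\big]\le m^{-4}$.

*Proof.* The uniform average $\mathbb Ef_\tau$ is exactly the total variation distance in Fact 2.2. For large $\tau$ it is therefore at most $p^{-1/4}=2^{-\ell/4}$. Apply Lemma 2.1 with $r=\log m$ and $q=dr/4\ge1$, noting that $ad\le m$. Since $0\le f_\tau\le1$, for large $\tau$ we get
$$\|Kf_\tau\|_q^q\le(\mathbb Ef_\tau^r)^{d/4}\le(\mathbb Ef_\tau)^{d/4}\le2^{-d\ell/16}.$$
Let $\Delta$ be the expectation in the claim. By Jensen's inequality and (1),
$$\Delta^q\le\sum_{\tau\text{ large}}\beta_\tau\,\mathbb E_z\big[\mathbf 1[z\in\mathcal A_\tau]\,(Kf_\tau(z))^q\big]\le2^{-d\ell/16}\sum_\tau\beta_\tau\le2^{-d\ell/32}.$$
Thus $\Delta\le2^{-\ell/(8\log m)}\le m^{-4}$. ∎

Since $Kf_\tau\le1$, Claims 4.4 and 4.5 together with (2) prove Lemma 4.3. ∎

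*Proof of Theorem 2.* For part 1, suppose that $\pi$ has attention at most $s_0$. Fix its coins, and change $\theta$ from $\mathbf 0$ to $\mathbf 1$ one coordinate at a time. By Lemma 4.3, the distribution of the output moves by at most $n\varepsilon=o(1)$. The same holds after averaging over the coins.

By Lemma 4.2, under $\mathcal D_{\mathbf 0}$ the output is at most $7n\ell$ with probability at least $2/3-o(1)$. Under $\mathcal D_{\mathbf 1}$ it is at least $nk/(2\alpha)\ge18n\ell$ with probability at least $2/3-o(1)$. This is a contradiction.

For part 2, again fix the coins, and let $(A_i)$ be the output of $\pi$. Call a bidder *attentive* if she receives more than $s_0$ bits. Fix a bidder $i$ in group $g$. Let $\pi_i$ follow $\pi$, except that it halts with the empty allocation instead of sending a message that would make $i$ attentive. Let $A_i'$ be her bundle under $\pi_i$, and put
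$$Z_i=|A_i'\cap T_i|-\tfrac1d|A_i'\cap U_g|\in[-k,k].$$

Suppose that $\theta_i=0$ and all other coordinates of $\theta$ are $1$. Given $\sigma$ and all the valuations, each item of $U_g$ lies in $T_i$ with probability $1/d$, so $\mathbb EZ_i=0$. Lemma 4.3, applied to $\pi_i$, gives $\mathbb EZ_i\le2k\varepsilon$ under $\mathcal D_{\mathbf 1}$.

The bundle $A_i'$ is empty when $i$ is attentive, and equals $A_i$ otherwise. Under $\mathcal D_{\mathbf 1}$ we conclude that
$$\mathbb E|A_i\cap T_i|\le k\Pr[i\text{ is attentive}]+\tfrac1d\,\mathbb E|A_i\cap U_g|+2k\varepsilon.$$

Let $\Gamma$ be the number of attentive bidders. The bundles $A_i$ are disjoint, there are $nk$ private items, and the welfare never exceeds $m$. Summing over $i$, using Lemma 4.2, and averaging over the coins gives
$$\frac{nk}{2\alpha}\le\mathbb E\sum_iv_i(A_i)\le7n\ell+\frac{nk}d+k\,\mathbb E\Gamma+2nk\varepsilon+m^{-3}\le9n\ell+k\,\mathbb E\Gamma,$$
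where the last step uses $d\ge a$. Finally, $9n\ell=9nk/a\le nk/(4\alpha)$. Hence $\mathbb E\Gamma\ge n/(4\alpha)$ under $\mathcal D_{\mathbf 1}$, and so also on some instance in its support. ∎

## 5 Conclusion

For subadditive bidders and polynomial communication, we determined the tradeoff between attention and welfare up to polylogarithmic factors. Logarithmically many rounds suffice for a polylogarithmic ratio, but in the worst case they must deliver $\tilde\Omega(m)$ bits to a bidder. Additional rounds cannot remove this requirement.

Three refinements remain open. For large $\alpha$, the *total* feedback needed for allocation is not determined: in the range of Theorem 2, our bounds are $\Omega(nm/\alpha^4)$ and, once $\alpha$ exceeds a fixed power of $\log m$, $\tilde O(nm/\alpha^3)$. Our lower bound also applies when all feedback is publicly broadcast, but our protocol sends different messages to different bidders. Finally, we do not know the optimal ratio when attention is limited and the number of rounds is a fixed constant greater than one.
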